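\documentclass{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dr}{\mathfrak{dr}}
\newcommand{\nSN}{\operatorname{non}(\mathrm{SN})}
\newcommand{\nP}{\operatorname{non}(\mathrm{PDZ})}
\newcommand{\nH}{\operatorname{non}(\mathrm{HDZ})}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Driscoll's Theorem Beyond Separability]{The Size of Reproducing Kernel Banach Spaces in Which Driscoll's Theorem Fails}
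\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Karvonen and S{\o}rensen extended Driscoll's theorem on Gaussian sample paths to separable reproducing kernel Banach spaces.
We study how far separability can be weakened among spaces with a countable determining set.
The theorem holds in all such spaces of density at most \( \kappa \) if every set of reals of cardinality \( \kappa \) has strong measure zero, or if every such set has packing dimension zero.
It fails in one of them if some such set has positive Hausdorff dimension.
In particular, its validity at density \( \aleph_1 \) is independent of ZFC.
For Brownian motion and closed subspaces of the Besov space \( B^{1/2}_{p,\infty} \), \( 2<p<\infty \), the Hausdorff dimension condition is exact.
We also construct in ZFC a space of continuous functions, isometric to \( \ell^1(\mathfrak c) \), that contains every path of a Brownian motion and no non-zero Cameron--Martin function.
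\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let \( \xi : T\times\Omega\to\R \) be a centered Gaussian process on a complete probability space \( (\Omega,\mathcal A,\mu) \), with covariance function \( K \) and reproducing kernel Hilbert space \( H(K) \).
Given a space \( X\subseteq\R^T \), one would like to read off from \( K \) whether the set
\begin{equation*}
    \Omega_X=\{\omega\in\Omega : \xi(\cdot,\omega)\in X\}
\end{equation*}
is null.
Driscoll \cite{driscoll} found a criterion when \( X \) is a reproducing kernel Hilbert space, and Luki\'c and Beder \cite{lukic} removed his continuity assumptions.

Karvonen and S{\o}rensen \cite[Theorem~1.1]{ks} recently treated reproducing kernel Banach spaces, that is, Banach spaces \( X\subseteq\R^T \) on which the evaluations \( \delta_t \) are continuous.
For separable \( X \) they showed that the decisive condition is
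\begin{equation} \label{eq:criterion}
    H(K)\subseteq X \quad\text{and the embedding } \iota:H(K)\to X \text{ is \( \gamma \)-radonifying.}
\end{equation}
If \eqref{eq:criterion} holds, then \( \xi \) has a modification that is a Gaussian random element in \( X \).
If it fails, then \( \Omega_X \) is null.
The first assertion extends to every \( X \), since it can be applied to the closure of \( H(K) \), which is separable under \eqref{eq:criterion}.
We therefore say that \( X \) has the \emph{Driscoll property} if \eqref{eq:criterion} holds for every centered Gaussian process for which \( \Omega_X \) is not null.

Some restriction on \( X \) is needed.
If \( (g_n) \) are independent standard Gaussian variables, the classical sequence \( (g_n/\sqrt{\log(n+1)}) \) shows that \( \ell^\infty \) lacks the Driscoll property.
Fremlin and Talagrand \cite{ft} constructed a Gaussian measure on \( \ell^\infty \) that is not Radon.
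The closely related It\^o--Nisio theorem fails in H\"older spaces, but holds for c\`adl\`ag functions with the uniform norm; see Basse-O'Connor and Rosi\'nski \cite{br}.
All these spaces have density \( \mathfrak c=2^{\aleph_0} \), where the density \( \dens X \) is the least cardinality of a dense subset.

In this paper we ask how small a counterexample can be.
The proof in \cite{ks} rests on a \emph{countable determining set}, that is, a countable \( S\subseteq T \) such that \( 0 \) is the only function in \( X \) vanishing on \( S \).
Every space of continuous functions on a separable metric space has one, and without one there is an elementary counterexample of density \( \aleph_1 \) (Example~\ref{ex:determining}).
Let \( \dr \) be the least density of a reproducing kernel Banach space that has a countable determining set and lacks the Driscoll property.

This cardinal is controlled by fractal dimensions.
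Let \( \nSN \), \( \nP \) and \( \nH \) be the least cardinalities of sets of reals that do not have, respectively, strong measure zero, packing dimension zero and Hausdorff dimension zero.
As usual in this context, reals are represented by binary sequences.
All three cardinals lie between \( \aleph_1 \) and \( \mathfrak c \).
The following theorem summarizes Theorems~\ref{thm:positive} and~\ref{thm:negative}.

\begin{theorem} \label{thm:main}
    We have \( \max\{\nSN,\nP\}\le\dr\le\nH \). More precisely:
    \begin{enumerate}
        \item A reproducing kernel Banach space \( X \) with a countable determining set has the Driscoll property if \( \dens X<\max\{\nSN,\nP\} \).
        \item Let \( K \) be the covariance function of a centered Gaussian measure on a separable reproducing kernel Banach space \( X_0 \), with \( \dim H(K)=\infty \).
        Then there are a reproducing kernel Banach space \( X\subseteq X_0 \) with \( \dens X\le\nH \) for which \eqref{eq:criterion} fails, and a centered Gaussian process with covariance function \( K \) all of whose paths lie in \( X \).
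    \end{enumerate}
\end{theorem}

Under Martin's axiom, separability can thus be weakened to density less than \( \mathfrak c \), given a countable determining set, and no further.
On the other hand, it is consistent that there is a counterexample of density \( \aleph_1 \) although every set of \( \aleph_1 \) reals is Lebesgue null (Corollary~\ref{cor:independence}).

For Brownian motion in its critical Besov spaces we determine the threshold exactly.

\begin{theorem} \label{thm:brownian}
    Let \( \kappa \) be an infinite cardinal, \( 2<p<\infty \) and \( 1/2<s<1 \). The following are equivalent:
    \begin{enumerate}
        \item \( \kappa\ge\nH \).
        \item Some Brownian motion on \( [0,1] \) has all its paths in a closed subspace of \( B^{1/2}_{p,\infty}(0,1) \) of density at most \( \kappa \).
        \item Some Brownian motion on \( [0,1] \) has all its paths in a union of at most \( \kappa \) cosets of the Sobolev space \( W^{s,2}(0,1) \).
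    \end{enumerate}
\end{theorem}

One may also try to replace separability by a geometric assumption, as \cite[Remark~5.7]{ks} does with reflexivity.
Theorem~\ref{thm:ell:one} gives, in ZFC, a space isometric to \( \ell^1(\mathfrak c) \) that contains all paths of the process and meets \( H(K) \) only in \( 0 \).
Hence cotype \( 2 \), the Schur property and the Radon--Nikod\'ym property together do not even secure the inclusion in \eqref{eq:criterion}.

\begin{remark}
    The bounds in Theorem~\ref{thm:main} coincide in the situations covered by Corollary~\ref{cor:independence}, but we do not determine \( \dr \) in ZFC.
    The processes in our examples are defined on probability spaces built for the purpose.
    We do not claim that every process with the same covariance has a modification with paths in \( X \).
\end{remark}

The lower bound has two ingredients.
The first is a result on bounded Gaussian sequences.
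Its packing dimension case uses the majorizing measure theorem, and its strong measure zero case is in the spirit of Pawlikowski's work on translates of closed null sets \cite{pawlikowski}.
The second is a duality argument, needed because the point evaluations may fail to norm \( X \).

The upper bound adapts two ideas from the theory of randomness.
Greenberg, Miller, Shen and Westrick \cite{gmsw} used concentration of measure to show that binary sequences of effective dimension one are close to random sequences.
To start from an arbitrary positive dimension, we let one weak source serve as the seed of a condenser applied to another.
This device is analyzed by Goodman, Li and Zuckerman \cite{glz}, following work of Doron, Moshkovitz, Oh and Zuckerman \cite{dmoz}.
Cardinals attached to Hausdorff measures are studied in \cite{goto,ss}.
Goto \cite{goto2} recently showed that those of the \( s \)-dimensional measure do not depend on \( s\in(0,1) \); we do not use this result.

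\section{Preliminaries}
\label{sec:preliminaries}

We first recall the three notions of smallness; see \cite{bj,mattila}.
Let \( 2^\N \) be the space of binary sequences, and let \( a|n \) be the prefix of length \( n \) of a sequence or word \( a \).

\begin{definition}
    Let \( A\subseteq 2^\N \).
    \begin{enumerate}
        \item \( A \) has \emph{strong measure zero} if for every sequence \( (n_j) \) in \( \N \) there are words \( \sigma_j \) of length \( n_j \) such that each \( a\in A \) extends some \( \sigma_j \).
        \item The \emph{Hausdorff dimension} \( \dim_H A \) is the infimum of those \( t>0 \) for which there is a set \( \Sigma \) of words with \( \sum_{\sigma\in\Sigma}2^{-t|\sigma|}\le1 \) that contains infinitely many prefixes of each \( a\in A \).
        \item The \emph{packing dimension} of \( A \) is the infimum of those \( t>0 \) for which \( A \) is a countable union of sets, each of which has at most \( 2^{tn} \) prefixes of length \( n \) for all large \( n \).
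    \end{enumerate}
\end{definition}

These notions enter the proofs only through two standard lemmas.

\begin{lemma} \label{lem:capture}
    Let \( V_1,V_2,\dots \) be non-empty finite sets and let \( D\subseteq\prod_j V_j \).
    \begin{enumerate}
        \item If \( |D|<\nSN \), there is \( v\in\prod_jV_j \) such that each \( y\in D \) satisfies \( y_j=v_j \) for infinitely many \( j \).
        \item Suppose that \( |V_j|\le2^{C2^j} \) for some \( C\in\N \) and all \( j \), and let \( \delta>0 \).
        If \( |D|<\nH \), there are \( A_j\subseteq V_j \) with \( |A_j|\le2^{\delta2^j} \) such that each \( y\in D \) satisfies \( y_j\in A_j \) for infinitely many \( j \).
        If \( |D|<\nP \), the same holds with ``all but finitely many'' in place of ``infinitely many''.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Identify \( V_j \) with a set of words of a common length \( c_j\ge1 \), and put \( n_j=c_1+\dots+c_j \).
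    Concatenation identifies \( D \) with a subset of \( 2^\N \).

    (1) Split \( \N \) into infinitely many infinite sets and apply the definition of strong measure zero along each of them.
    This gives words \( \sigma_j \) of length \( n_j \) such that each \( y\in D \) extends infinitely many \( \sigma_j \).
    Let \( v_j \) be the \( j \)th block of \( \sigma_j \) if that block is in \( V_j \), and arbitrary otherwise.

    (2) Take \( c_j=C2^j \) and \( t=\delta/(4C) \), so that \( tn_j\le\delta2^{j-1} \).
    In the Hausdorff case choose \( \Sigma \) for \( D \) and \( t \).
    It contains at most \( 2^{tn_{j+1}}\le2^{\delta2^j} \) words with length in \( [n_j,n_{j+1}) \).
    Let \( A_j \) consist of the elements of \( V_j \) that occur as \( j \)th blocks of these words.

    In the packing case write \( D=\bigcup_{r\ge1}D_r \) according to the definition, for the same \( t \).
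    Let \( A_j \) consist of the \( j \)th blocks of the members of those \( D_r \), \( r\le2^{\delta2^{j-1}} \), that have at most \( 2^{\delta2^{j-1}} \) prefixes of length \( n_j \).
    Each fixed \( r \) qualifies for all large \( j \).
\end{proof}

\begin{lemma} \label{lem:escape}
    Let \( \dim_HA>\delta>0 \) and \( n_1<n_2<\cdots \).
    If \( U_i\subseteq\{0,1\}^{n_i} \) and \( |U_i|\le2^{\delta n_i} \) for all large \( i \), then some \( a\in A \) satisfies \( a|n_i\notin U_i \) for all large \( i \).
\end{lemma}
\begin{proof}
    We have \( \sum_i|U_i|2^{-tn_i}<\infty \) for every \( t>\delta \).
    If no such \( a \) existed, the sets \( \bigcup_{i\ge i_0}U_i \) would show that \( \dim_HA\le\delta \).
\end{proof}

We use the following classical facts about centered Gaussian measures on separable Fr\'echet spaces; see \cite{bogachev,lt}.
A Borel linear subspace has measure zero or one, and in the latter case it contains the Cameron--Martin space.
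The support is a closed linear subspace.
An almost surely bounded centered Gaussian sequence \( (g_n) \) satisfies \( \E\sup_n|g_n|<\infty \) and is totally bounded in \( L^2(\mu) \).

We also need the next three theorems.
The standard Gaussian measures on \( \R^k \) and \( \R^\N \) are denoted by \( \gamma_k \) and \( \gamma_\infty \), and \( \R^k \) carries the Euclidean norm \( |\cdot| \).

\begin{theorem}[Talagrand {\cite[Chapter~2]{talagrand}}] \label{thm:talagrand}
    There is a universal constant \( C_0 \) with the following property.
    Every finite set \( W \) of centered jointly Gaussian variables has subsets \( W^j \), \( j\ge0 \), with \( |W^j|\le2^{2^j} \) and
    \begin{equation*}
        \sum_{j\ge0}2^{j/2}\dist_{L^2}(w,W^j)\le C_0\,\E\max_{v\in W}v,\qquad\forall w\in W.
    \end{equation*}
\end{theorem}

\begin{theorem}[Gaussian concentration; see \cite{maurey}] \label{thm:concentration}
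    If \( G\subseteq\R^k \) is a Borel set of positive measure and \( r>0 \), then \( \gamma_k(\{x:\dist(x,G)\ge r\})\le e^{-r^2/4}/\gamma_k(G) \).
\end{theorem}

\begin{theorem}[Mycielski \cite{mycielski}] \label{thm:mycielski}
    Let \( \nu \) be an atomless Borel probability measure on a Polish space \( P \), and let \( N\subseteq P\times P \) be \( \nu\otimes\nu \)-null.
    Then \( P \) has a subset of cardinality \( \mathfrak c \) in which any two distinct points satisfy \( (x,y)\notin N \).
\end{theorem}

Finally, let \( \gamma \) be a Borel probability measure on a Polish space.
A subset \( \Omega \) is \emph{thick} if it meets every compact set of positive measure, or equivalently if it has outer measure one.
Then \( \gamma_\Omega(B\cap\Omega)=\gamma(B) \) defines a probability measure on the traces of the Borel sets \( B \), which we complete.
Suppose that \( \gamma \) is a centered Gaussian measure with covariance function \( K \) on a separable reproducing kernel Banach space.
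Then the \emph{coordinate process} \( \xi(t,x)=x(t) \) on \( (\Omega,\gamma_\Omega) \) is centered Gaussian with covariance function \( K \), and all its paths lie in \( \Omega \).

\section{Bounded Gaussian Sequences}
\label{sec:sequences}

In this section \( \zeta=(g_n)_{n\in\N} \) is an almost surely bounded sequence of centered jointly Gaussian variables, and \( d(s,t)=\|g_s-g_t\|_{L^2} \).
For \( x\in\ell^\infty \) put
\begin{equation*}
    \osc(x)=\lim_{\rho\downarrow0}\ \sup\{x_s-x_t : d(s,t)\le\rho\}.
\end{equation*}
The oscillation of \( \zeta \) keeps it away from every small set.

\begin{proposition} \label{prop:oscillation}
    Let \( D\subseteq\ell^\infty \) and \( |D|<\max\{\nSN,\nP\} \).
    Then, outside a single null set,
    \begin{equation*}
        \osc(\zeta)\le4\|\zeta-y\|_\infty,\qquad\forall y\in D.
    \end{equation*}
\end{proposition}
\begin{proof}
    We define integers \( 0=j_1<j_2<\cdots \) and finite sets \( P_m\subseteq\N^2 \) recursively.
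    Given \( j_m \), choose a non-empty finite set \( P_m \) of pairs \( (s,t) \) with \( d(s,t)\le2^{-j_m} \) such that
    \begin{equation*}
        \mu\Bigl(\max_{(s,t)\in P_m}(g_s-g_t)<\osc(\zeta)-2^{-m}\Bigr)\le2^{-m}.
    \end{equation*}
    This is possible because the supremum over all such pairs is at least \( \osc(\zeta) \).
    Then choose \( j_{m+1}>j_m \) with \( |P_m|\le2^{2^{j_{m+1}}} \).
    Let \( W_m=\{g_s-g_t:(s,t)\in P_m\} \), regarded as a set of functions on \( \Omega \).

    For \( y\in D \), choose \( (s,t)\in P_m \) maximizing \( y_s-y_t \) and put \( w_m^y=g_s-g_t \).
    Replacing \( y \) by \( \zeta \) changes every increment by at most \( 2\|\zeta-y\|_\infty \), so
    \begin{equation*}
        w_m^y\ge\max_{w\in W_m}w-4\|\zeta-y\|_\infty .
    \end{equation*}
    By the Borel--Cantelli lemma, \( \liminf_m\max_{w\in W_m}w\ge\osc(\zeta) \) almost surely.
    It therefore suffices to show that, outside a single null set,
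    \begin{equation} \label{eq:selectors}
        \liminf_{m\to\infty}w_m^y\le0,\qquad\forall y\in D.
    \end{equation}

    Suppose first that \( |D|<\nSN \).
    By Lemma~\ref{lem:capture}(1) there are \( v_m\in W_m \) such that each \( y\in D \) satisfies \( w_m^y=v_m \) for infinitely many \( m \).
    Since \( \sum_m\E|v_m|\le\sum_m2^{-j_m}<\infty \), we have \( v_m\to0 \) almost surely, and \eqref{eq:selectors} follows.

    Suppose next that \( |D|<\nP \).
    Let \( W_m^j \) be the subsets of \( W_m \) given by Theorem~\ref{thm:talagrand}.
    For \( w\in W_m \) and \( j_m<j<j_{m+1} \), let \( \pi_{m,j}w \) be a point of \( W_m^j \) nearest to \( w \) in \( L^2 \).
    At the endpoints put \( \pi_{m,j_m}w=0 \) and \( \pi_{m,j_{m+1}}w=w \).
    Every \( j\ge1 \) lies in exactly one interval \( (j_m,j_{m+1}] \), and for this \( m \) we set
    \begin{equation*}
        u_j(w)=\pi_{m,j}w-\pi_{m,j-1}w,\qquad V_j=\{u_j(w):w\in W_m\}.
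    \end{equation*}
    Then \( |V_j|\le2^{2\cdot2^j} \) and \( w=\sum_{j_m<j\le j_{m+1}}u_j(w) \).
    Since \( 2^{j_m/2}\|w\|_{L^2}\le1 \), the triangle inequality gives
    \begin{equation} \label{eq:chain}
        \sum_{j_m<j\le j_{m+1}}2^{j/2}\|u_j(w)\|_{L^2}
        \le3\sum_{j_m\le j\le j_{m+1}}2^{j/2}\|w-\pi_{m,j}w\|_{L^2}\le M,
    \end{equation}
    where \( M=3(1+2C_0\E\|\zeta\|_\infty) \) does not depend on \( m \).

    Fix \( \delta>0 \).
    By Lemma~\ref{lem:capture}(2) there are \( A_j\subseteq V_j \) with \( |A_j|\le2^{\delta2^j} \) such that, for each \( y\in D \) and all large \( m \), we have \( u_j(w_m^y)\in A_j \) whenever \( j_m<j\le j_{m+1} \).
    The Gaussian tail bound yields
    \begin{equation*}
        \mu\bigl(|u|>2\sqrt{\delta}\,2^{j/2}\|u\|_{L^2}\text{ for some }u\in A_j\bigr)\le2\cdot2^{\delta2^j}e^{-2\delta2^j}.
    \end{equation*}
    This is summable in \( j \), so almost surely only finitely many of these events occur.
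    When that is the case, \eqref{eq:chain} gives \( \limsup_m|w_m^y|\le2\sqrt\delta M \) for all \( y\in D \).
    Letting \( \delta\to0 \) along a sequence proves \eqref{eq:selectors}.
\end{proof}

\begin{corollary} \label{cor:separable}
    Let \( D \) be as in Proposition~\ref{prop:oscillation}, with norm closure \( \overline D \).
    If \( \{\zeta\in\overline D\} \) is not null, then \( \zeta \) lies almost surely in a separable closed subspace of \( \ell^\infty \).
\end{corollary}
\begin{proof}
    The space \( Y_0=\{x\in\ell^\infty:\osc(x)=0\} \) consists of the uniformly continuous functions on the totally bounded space \( (\N,d) \).
    Hence it is separable and closed in \( \ell^\infty \).
    It is also a Borel linear subspace of \( \R^\N \).
    By Proposition~\ref{prop:oscillation} it contains \( \zeta \) with positive probability, and therefore with probability one.
\end{proof}

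\section{Thick Sets of Small Density}
\label{sec:thick}

We now turn a set of positive Hausdorff dimension into a thick subset of \( (\R^\N,\gamma_\infty) \).
The first lemma is a version of the fact that a random function is a seeded condenser; compare \cite[Section~6]{glz}.

\begin{lemma} \label{lem:condenser}
    Let \( \nu \) be a probability measure on a finite set \( V \), and let \( L,l\in\N \).
    Given a map \( F:\{0,1\}^L\times\{0,1\}^l\to V \), call \( \sigma\in\{0,1\}^L \) \emph{heavy} for \( B\subseteq V \) if \( F(\sigma,\tau)\in B \) for at least \( L+3 \) words \( \tau \).
    There is \( F \) such that every \( B \) with \( \nu(B)\le2^{-l} \) has fewer than \( |V| \) heavy words.
\end{lemma}
\begin{proof}
    Choose the values of \( F \) independently with distribution \( \nu \).
    For fixed \( B \), different words are heavy independently, each with probability at most
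    \begin{equation*}
        \binom{2^l}{L+3}2^{-l(L+3)}\le\frac1{(L+3)!}\le2^{-L-2}.
    \end{equation*}
    There are at most \( 2^{|V|} \) sets \( B \) and at most \( 2^{L|V|} \) sets of \( |V| \) words.
    The probability of failure is thus at most \( 2^{|V|}2^{L|V|}2^{-(L+2)|V|}<1 \).
\end{proof}

Let \( \mathcal R \) be the linear space of those \( e\in\R^\N \) for which \( \sum_{k\le n}e_k^2=O(n^\theta) \) for every \( \theta>0 \).

\begin{theorem} \label{thm:thick}
    There is a set \( E\subseteq\R^\N \) with \( |E|\le\nH \) such that \( E+\mathcal R \) is thick for \( \gamma_\infty \).
\end{theorem}
\begin{proof}
    \emph{Step 1: the set \( E \).}
    Choose \( A\subseteq2^\N \) and \( \delta>0 \) with \( |A|=\nH \) and \( \dim_HA>\delta \).
    Fix an integer \( b\ge\max\{3,2/\delta\} \) and put
    \begin{equation*}
        k_i=2^{2^i},\qquad l_i=b^i,\qquad L_i=2bk_i^2 .
    \end{equation*}
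    Grouping consecutive coordinates identifies \( \R^\N \) with \( \prod_{i\ge1}\R^{k_i} \).
    We write \( x^i \) for the \( i \)th block of \( x \).

    Let \( V_i \) be a \( 1 \)-net of the centered ball of radius \( k_i \) in \( \R^{k_i} \), with \( |V_i|\le(2k_i+1)^{k_i}\le4^{k_i^2} \).
    Since \( k_1^2+\dots+k_i^2\le2k_i^2 \),
    \begin{equation} \label{eq:histories}
        |V_1|\cdots|V_i|\le2^{4k_i^2}\le2^{\delta L_i}.
    \end{equation}
    The ball has measure at least \( 1/2 \) by Markov's inequality.
    Condition \( \gamma_{k_i} \) on the ball, and let \( \nu_i \) be the image of the resulting measure under a Borel nearest-point map to \( V_i \).
    By Theorem~\ref{thm:concentration}, every Borel set \( G\subseteq\R^{k_i} \) of positive measure satisfies
    \begin{equation} \label{eq:far}
        \nu_i\bigl(\{v\in V_i:\dist(v,G)\ge2\sqrt{l_i}+1\}\bigr)\le2e^{-l_i}/\gamma_{k_i}(G).
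    \end{equation}
    Let \( F_i \) be given by Lemma~\ref{lem:condenser} for \( \nu_i \), \( L_i \) and \( l_i \), and define
    \begin{equation*}
        E=\bigl\{\bigl(F_i(a|L_i,a'|l_i)\bigr)_{i\ge1}:a,a'\in A\bigr\}.
    \end{equation*}
    Then \( |E|\le\nH \).
    Fix a compact set \( C\subseteq\R^\N \) with \( c=\gamma_\infty(C)>0 \).
    We must find \( x\in C \) and \( y\in E \) with \( x-y\in\mathcal R \).

    \smallskip
    \emph{Step 2: a rule for moving into \( C \).}
    Let \( m_i(x^1,\dots,x^i) \) be the Gaussian measure of the section of \( C \) over \( (x^1,\dots,x^i) \), with \( m_0=c \).
    These are Borel functions, and \( m_{i-1} \) is at every point the integral of \( m_i \) over the last block.
    For \( z\in V_1\times\dots\times V_i \) we define recursively a point \( \psi(z)\in\R^{k_1}\times\dots\times\R^{k_i} \) with \( m_i(\psi(z))\ge c2^{-i} \), starting from the empty tuple.

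    Suppose that \( \psi(z) \) has been defined for some \( z\in V_1\times\dots\times V_{i-1} \), and put
    \begin{equation*}
        G(z)=\{u\in\R^{k_i}:m_i(\psi(z),u)\ge c2^{-i}\}.
    \end{equation*}
    From \( c2^{-i+1}\le m_{i-1}(\psi(z))\le\gamma_{k_i}(G(z))+c2^{-i} \) we get \( \gamma_{k_i}(G(z))\ge c2^{-i} \).
    For \( v\in V_i \), choose \( u\in G(z) \) with \( |u-v|\le\dist(v,G(z))+1 \) and set \( \psi(z,v)=(\psi(z),u) \).
    The points that may be moved far form the set
    \begin{equation*}
        B(z)=\{v\in V_i:\dist(v,G(z))\ge2\sqrt{l_i}+1\}.
    \end{equation*}
    By \eqref{eq:far}, \( \nu_i(B(z))\le2^{i+1}e^{-l_i}/c\le2^{-l_i} \) for all large \( i \), uniformly in \( z \).

    \smallskip
    \emph{Step 3: choice of \( a \) and \( a' \).}
    Let \( U_i\subseteq\{0,1\}^{L_i} \) be the set of words that are heavy, with respect to \( F_i \), for some \( B(z) \) with \( z\in V_1\times\dots\times V_{i-1} \).
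    Lemma~\ref{lem:condenser} and \eqref{eq:histories} give \( |U_i|\le2^{\delta L_i} \) for large \( i \).
    By Lemma~\ref{lem:escape} we can fix \( a\in A \) with \( a|L_i\notin U_i \) for all large \( i \).

    For \( \tau\in\{0,1\}^{l_i} \) and \( j\le i \) put \( z_j(\tau)=F_j(a|L_j,\tau|l_j) \), and let
    \begin{equation*}
        U_i'=\bigl\{\tau\in\{0,1\}^{l_i}:z_i(\tau)\in B(z_1(\tau),\dots,z_{i-1}(\tau))\bigr\}.
    \end{equation*}
    The tuple \( (z_1(\tau),\dots,z_{i-1}(\tau)) \) depends only on \( \tau|l_{i-1} \), and for large \( i \) the word \( a|L_i \) is heavy for none of the sets \( B(z) \).
    Hence, for large \( i \),
    \begin{equation*}
        |U_i'|\le2^{l_{i-1}}(L_i+3)\le2^{\delta l_i},
    \end{equation*}
    because \( l_{i-1}\le\delta l_i/2 \) and \( \log(L_i+3)=O(2^i)=o(l_i) \).
    A second application of Lemma~\ref{lem:escape} gives \( a'\in A \) with \( a'|l_i\notin U_i' \) for all large \( i \).

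    \smallskip
    \emph{Step 4: conclusion.}
    Let \( y\in E \) be defined by \( a \) and \( a' \), so that \( y^i\notin B(y^1,\dots,y^{i-1}) \) for large \( i \).
    Let \( x \) be the sequence with initial segments \( \psi(y^1,\dots,y^i) \).
    The section of \( C \) over each of these segments is non-empty and \( C \) is closed, so \( x\in C \).
    Moreover, \( |x^i-y^i|\le2\sqrt{l_i}+2 \) for large \( i \).
    If the coordinate \( n \) lies in block \( i\ge2 \), then \( n>k_{i-1} \) and so \( 2^i\le2\log_2n \).
    Therefore
    \begin{equation*}
        \sum_{k\le n}(x_k-y_k)^2=O(b^i)=O\bigl((\log n)^{\log_2b}\bigr),
    \end{equation*}
    and \( x-y\in\mathcal R \).
\end{proof}

Let \( \mathcal M \) be the Banach space of real sequences with
\begin{equation*}
    \|x\|_{\mathcal M}=\sup_{n}\Bigl(\frac1n\sum_{k\le n}x_k^2\Bigr)^{1/2}<\infty.
\end{equation*}
The closure \( \mathcal M_0 \) of the finitely supported sequences is separable and consists of those \( x \) for which \( n^{-1}\sum_{k\le n}x_k^2\to0 \).
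Thus \( \ell^2\subseteq\mathcal R\subseteq\mathcal M_0 \).
By the law of large numbers, \( \gamma_\infty(\mathcal M)=1 \) and \( \gamma_\infty(\mathcal M_0)=0 \).
The next result shows that the cardinal in Theorem~\ref{thm:thick} is optimal.

\begin{proposition} \label{prop:optimal}
    If \( D\subseteq\mathcal M \) and \( |D|<\nH \), then the closure of \( D \) in \( \mathcal M \) is \( \gamma_\infty \)-null.
\end{proposition}
\begin{proof}
    We show that the union of the balls of radius \( 1/6 \) centered in \( D \) is null.
    Splitting \( D \) into countably many parts, we may assume that \( \|y\|_{\mathcal M}\le R \) on \( D \).
    Write \( x_{(j)}=(x_k)_{2^j<k\le2^{j+1}}\in\R^{2^j} \), so that \( |x_{(j)}|\le2^{(j+1)/2}\|x\|_{\mathcal M} \).
    The ball of radius \( 2^{(j+1)/2}R \) in \( \R^{2^j} \) has a \( 2^{j/2}/4 \)-net \( V_j \) with at most \( (1+12R)^{2^j} \) points.
    Round each \( y_{(j)} \), \( y\in D \), to this net and apply Lemma~\ref{lem:capture}(2) with \( \delta=1/4 \) to obtain sets \( A_j \).

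    If \( \|x-y\|_{\mathcal M}\le1/6 \) for some \( y\in D \), then \( \dist(x_{(j)},A_j)\le2^{j/2}/2 \) for infinitely many \( j \).
    A ball of radius \( \sqrt k/2 \) in \( \R^k \) has Gaussian measure at most \( (2\pi)^{-k/2} \) times its volume, hence at most \( (e/4)^{k/2} \).
    With \( k=2^j \), the \( j \)th event therefore has probability at most \( (\sqrt2e/4)^{k/2} \).
    Since \( \sqrt2e<4 \), the Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Driscoll's Theorem}
\label{sec:Driscoll}

We begin with the lower bound in Theorem~\ref{thm:main}.
No measurability is assumed of \( X \) or of its norm.
The proof maps \( X \) into \( \ell^\infty \) by means of those functionals that act measurably on the paths, and shows that this map is an isomorphism on the relevant subspace.

\begin{theorem} \label{thm:positive}
    Let \( X \) be a reproducing kernel Banach space with a countable determining set and \( \dens X<\max\{\nSN,\nP\} \).
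    Let \( \xi \) be a centered Gaussian process for which \( \Omega_X \) is not null.
    Then \( X \) has a separable closed subspace \( Z \) such that \( \Omega_X\setminus\Omega_Z \) is null, and \eqref{eq:criterion} holds.
\end{theorem}
\begin{proof}
    Let \( S \) be a non-empty countable determining set and let \( \mathcal G \) be the closed span of \( \{\xi_s:s\in S\} \) in \( L^2(\mu) \).
    Say that \( f\in X^* \) \emph{represents} \( g\in\mathcal G \) if \( f(\xi(\cdot,\omega))=g(\omega) \) for all \( \omega\in\Omega_X \) outside a null set.
    Let \( \mathcal U \) be the set of those \( g\in\mathcal G \) that are represented by a functional of norm at most one.

    Since \( \mathcal G \) is separable, there is a sequence \( (g_n) \) that is dense in \( \mathcal U \), with representing functionals \( f_n \) of norm at most one.
    As \( \delta_s \) represents \( \xi_s \), we may arrange that \( (f_n) \) contains a non-zero multiple of each \( \delta_s \), \( s\in S \).
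    Then
    \begin{equation*}
        J:X\to\ell^\infty,\qquad x\mapsto(f_n(x))_{n\in\N}
    \end{equation*}
    is an injective contraction.
    Put \( \zeta=(g_n) \).
    On \( \Omega_X \), outside a null set, we have \( \zeta=J\xi \).
    By the zero--one law, \( \zeta \) is almost surely bounded.
    Every \( g\in\mathcal U \) is an almost sure limit of terms of \( (g_n) \), so
    \begin{equation} \label{eq:domination}
        |g|\le\|\zeta\|_\infty\quad\text{almost surely},\qquad\forall g\in\mathcal U.
    \end{equation}
    Apply Corollary~\ref{cor:separable} to the image under \( J \) of a dense subset of \( X \) of least cardinality.
    It shows that \( \zeta \) lies almost surely in a separable closed subspace \( Y_0\subseteq\ell^\infty \).
    The coordinates generate the Borel \( \sigma \)-algebra of \( Y_0 \), so \( \zeta \) is a Borel random element in \( Y_0 \).

    Consider the subspace of those \( \varphi\in Y_0^* \) for which \( \varphi(\zeta)\in\mathcal G \).
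    It contains the coordinates, and hence is weak-\( * \) dense.
    It is weak-\( * \) sequentially closed, because almost sure convergence in \( \mathcal G \) implies convergence in \( L^2 \).
    By the Krein--\v{S}mulian theorem and the separability of \( Y_0 \), it equals \( Y_0^* \).
    In particular, \( \zeta \) is a centered Gaussian random element, and the support \( Y \) of its distribution is a closed linear subspace of \( Y_0 \).
    By the Hahn--Banach theorem, \( \varphi(\zeta)\in\mathcal G \) for every \( \varphi\in Y^* \).

    Let \( Z=J^{-1}(Y) \), a closed subspace of \( X \), and let \( J_Z:Z\to Y \) be the restriction of \( J \).
    Since \( \zeta\in Y \) almost surely, \( \Omega_X\setminus\Omega_Z \) is null.
    We claim that
    \begin{equation} \label{eq:adjoint}
        \|\varphi\|_{Y^*}\le\|J_Z^*\varphi\|_{Z^*},\qquad\forall\varphi\in Y^*.
    \end{equation}
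    Suppose that \( \|J_Z^*\varphi\|\le1 \), and extend \( J_Z^*\varphi \) to \( f\in X^* \) with \( \|f\|\le1 \).
    Then \( f \) represents \( \varphi(\zeta) \), so \( \varphi(\zeta)\in\mathcal U \).
    By \eqref{eq:domination}, the closed set \( \{y\in Y:|\varphi(y)|\le\|y\|_\infty\} \) has full measure, and therefore equals the support \( Y \).
    Thus \( \|\varphi\|\le1 \), and \eqref{eq:adjoint} follows by homogeneity.

    An operator between Banach spaces whose adjoint is bounded below is surjective \cite[Theorem~4.13]{rudin}.
    Hence \( J_Z \) is an isomorphism and \( Z \) is separable.
    Since \( \Omega_Z \) is not null, the separable theorem \cite[Theorem~1.1]{ks} gives \eqref{eq:criterion} for \( Z \), and hence for \( X \).
\end{proof}

The countable determining set cannot be dispensed with.

\begin{example} \label{ex:determining}
    Let \( |I|=\aleph_1 \) and \( T=I\cup\{\infty\} \).
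    Let \( X \) consist of the functions that are summable on \( I \) and satisfy \( x(\infty)=\sum_{t\in I}x(t) \), with the norm of \( \ell^1(I) \).
    Then \( \dens X=\aleph_1 \).
    Equip \( \Omega=\R\times I \) with the completed product of \( \gamma_1 \) and the measure that gives mass zero to countable sets and mass one to their complements.
    The process \( \xi(\cdot,(r,u))=r1_{\{u,\infty\}} \) has all its paths in \( X \).
    It is centered Gaussian, since \( \xi_t=0 \) almost surely for each \( t\in I \).
    However, \( H(K) \) is spanned by \( 1_{\{\infty\}}\notin X \).
\end{example}

We turn to the main counterexamples.
In the next two theorems, \( X_0 \) is a separable reproducing kernel Banach space and \( \gamma \) is a centered Gaussian measure on \( X_0 \) with covariance function \( K \) and \( \dim H(K)=\infty \).
Every subspace of \( X_0 \) has a countable determining set, because \( X_0 \) has one \cite[Lemma~4.10]{ks}.

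Choose \( f_1,f_2,\ldots\in X_0^* \) orthonormal in \( L^2(\gamma) \) and put \( \Lambda x=(f_k(x))_{k\in\N} \).
The map \( \Lambda:X_0\to\R^\N \) is continuous and sends \( \gamma \) to \( \gamma_\infty \).
It maps compact sets of positive measure onto compact sets of positive measure, so preimages of thick sets are thick.
Since \( H(K) \) is the Cameron--Martin space of \( \gamma \), there is an orthonormal sequence \( (h_k) \) in \( H(K) \) with \( f_k(h)=(h,h_k) \) for all \( h\in H(K) \).
In particular, \( \Lambda(H(K))\subseteq\ell^2 \).

For a closed subspace \( \mathcal W\subseteq\mathcal M \), let
\begin{equation*}
    X_{\mathcal W}=\{x\in X_0:\Lambda x\in\mathcal W\},\qquad\|x\|=\|x\|_{X_0}+\|\Lambda x\|_{\mathcal M}.
\end{equation*}
This space is isometric to a closed subspace of \( X_0\oplus_1\mathcal W \), and is a reproducing kernel Banach space.

\begin{theorem} \label{thm:negative}
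    There is a reproducing kernel Banach space \( X \) with \( H(K)\subseteq X\subseteq X_0 \) and \( \dens X\le\nH \) such that \( \iota:H(K)\to X \) is not \( \gamma \)-radonifying, while some centered Gaussian process with covariance function \( K \) has all its paths in \( X \).
\end{theorem}
\begin{proof}
    Take \( E \) from Theorem~\ref{thm:thick}, let \( \mathcal W \) be the closed span of \( \mathcal M_0\cup(E\cap\mathcal M) \) in \( \mathcal M \), and put \( X=X_{\mathcal W} \).
    Then \( \dens X\le\nH \) and \( H(K)\subseteq X \).
    The space \( \mathcal W \) contains \( (E+\mathcal R)\cap\mathcal M \), which is thick because \( \gamma_\infty(\mathcal M)=1 \).
    Hence \( X \) is thick for \( \gamma \), and the coordinate process on \( (X,\gamma_X) \) has the required properties.

    The operator \( \Lambda\iota:H(K)\to\mathcal M \) maps \( h_k \) to the \( k \)th unit vector \( e_k \).
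    If \( \iota \) were \( \gamma \)-radonifying, then \( \sum_kg_ke_k \) would converge almost surely in \( \mathcal M \) for independent standard Gaussian variables \( g_k \).
    This contradicts \( \gamma_\infty(\mathcal M_0)=0 \).
\end{proof}

Theorem~\ref{thm:main} is now proved.
At density \( \mathfrak c \), the inclusion in \eqref{eq:criterion} and the zero--one law can fail as well.

\begin{theorem} \label{thm:ell:one}
    There is a reproducing kernel Banach space \( X\subseteq X_0 \), isometric to \( \ell^1(\mathfrak c) \), such that \( X\cap H(K)=\{0\} \) and some centered Gaussian process with covariance function \( K \) has all its paths in \( X \).
    Moreover, for each \( q\in[0,1] \) there is a centered Gaussian process with covariance function \( K \) and paths in \( X_0 \) for which \( \mu(\Omega_X)=q \).
\end{theorem}
\begin{proof}
    Fix a free ultrafilter \( \mathcal F \) on \( \N \) and put
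    \begin{equation*}
        [x,y]=\lim_{n\to\mathcal F}\frac1n\sum_{k\le n}f_k(x)f_k(y),\qquad x,y\in X_{\mathcal M}.
    \end{equation*}
    This is a bounded, symmetric, positive semidefinite bilinear form on \( X_{\mathcal M} \), and \( [h,\cdot]=0 \) for \( h\in H(K) \).

    Let \( C\subseteq X_0 \) be compact with \( \gamma(C)>0 \).
    By the law of large numbers, \( C \) has a compact subset \( C' \) of positive measure on which \( n^{-1}\sum_{k\le n}f_k(x)^2\to1 \).
    Likewise, \( n^{-1}\sum_{k\le n}f_k(x)f_k(y)\to0 \) for \( \gamma\otimes\gamma \)-almost all pairs.
    Theorem~\ref{thm:mycielski}, applied on \( C' \), shows that \( C \) contains a \( [\cdot,\cdot] \)-orthonormal set of cardinality \( \mathfrak c \).
    By Bessel's inequality, each element of \( X_{\mathcal M} \) is orthogonal to all but countably many members of this set.

    List the compact sets of positive measure as \( (C_\alpha)_{\alpha<\mathfrak c} \).
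    By transfinite recursion we can choose \( x_\alpha\in C_\alpha\cap X_{\mathcal M} \) so that \( (x_\alpha) \) is orthonormal, because fewer than \( \mathfrak c \) candidates are excluded at each stage.
    Define the contraction
    \begin{equation*}
        Q:\ell^1(\mathfrak c)\to X_{\mathcal M},\qquad a\mapsto\sum_{\alpha<\mathfrak c}a_\alpha\frac{x_\alpha}{\|x_\alpha\|}.
    \end{equation*}
    Since \( [Qa,x_\alpha]=a_\alpha/\|x_\alpha\| \), the relation \( Qa\in H(K) \) forces \( a=0 \).
    Thus \( Q \) is injective, and its range \( X \) meets \( H(K) \) only in \( 0 \).
    With the norm carried over from \( \ell^1(\mathfrak c) \), it is a reproducing kernel Banach space.
    It is thick because it contains every \( x_\alpha \), so the coordinate process on \( (X,\gamma_X) \) proves the first assertion.

    The complement \( X_0\setminus X \) is also thick.
    Otherwise \( X \) would contain a compact set of positive measure.
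    The span of that set is \( \sigma \)-compact, so it would have measure one and contain \( H(K) \).
    The coordinate process on the disjoint union of \( X \) and \( X_0\setminus X \), with the completion of the measure \( q\gamma_X+(1-q)\gamma_{X_0\setminus X} \), proves the second assertion.
\end{proof}

For Theorem~\ref{thm:brownian}, let \( X_0 \) be the space of continuous functions on \( [0,1] \) that vanish at \( 0 \), and let \( \gamma \) be Wiener measure.
By a Brownian motion we mean a process with all paths in \( X_0 \) and distribution \( \gamma \).
Take for \( f_k \) the coefficient functionals of the L\'evy--Ciesielski expansion in integrals of the Haar functions, in their usual order.
By \cite{ckr}, for \( 1/2<s<1 \), \( 2<p<\infty \) and \( x\in X_0 \),
\begin{equation} \label{eq:ckr}
    \|x\|_{W^{s,2}}^2\asymp\sum_{k}k^{2s-2}f_k(x)^2,\qquad
    \|x\|_{B^{1/2}_{p,\infty}}^p\asymp\sup_n\frac1n\sum_{k\le n}|f_k(x)|^p,
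\end{equation}
where in each case one side is finite exactly when the other is.

\begin{proof}[Proof of Theorem~\ref{thm:brownian}]
    Assume (1) and take \( E \) from Theorem~\ref{thm:thick}.
    By \eqref{eq:ckr} and the law of large numbers, \( X_0\cap B^{1/2}_{p,\infty} \) has full measure.
    Hence \( \Omega=\Lambda^{-1}(E+\mathcal R)\cap B^{1/2}_{p,\infty} \) is thick, and its coordinate process is a Brownian motion.
    The set \( \Omega \) meets at most \( \kappa \) cosets of \( \Lambda^{-1}(\mathcal R) \).
    Every \( e\in\mathcal R \) satisfies
    \begin{equation*}
        \sum_kk^{2s-2}e_k^2<\infty,\qquad\frac1n\sum_{k\le n}|e_k|^p\le\frac1n\Bigl(\sum_{k\le n}e_k^2\Bigr)^{p/2}\to0.
    \end{equation*}
    The first relation gives \( \Lambda^{-1}(\mathcal R)\subseteq W^{s,2} \), which proves (3).
    The second shows that \( \Lambda^{-1}(\mathcal R) \) lies in the closure of the finite expansions in \( B^{1/2}_{p,\infty} \), which is separable.
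    Adjoining one point of \( \Omega \) from each coset and taking the closed span proves (2).

    Conversely, assume (2) or (3), and let \( N \) be the set of those coefficient sequences of paths that lie in \( \mathcal M \).
    Then \( N \) is not \( \gamma_\infty \)-null.
    By \eqref{eq:ckr}, \( \Lambda \) maps \( X_0\cap B^{1/2}_{p,\infty} \) continuously into \( \mathcal M \), and maps \( X_0\cap W^{s,2} \) into the separable space \( \mathcal M_0 \).
    In either case \( N \) has a dense subset of cardinality at most \( \kappa \) in the norm of \( \mathcal M \).
    Proposition~\ref{prop:optimal} gives (1).
\end{proof}

For the models of set theory named below we refer to \cite{bj,blass}.
In the Mathias model every set of \( \aleph_1 \) reals is Lebesgue null, while \( \nH=\aleph_1 \) \cite[Theorem~5.1]{goto}.
The consistency of this combination is due to Shelah and Stepr\=ans \cite{ss}.

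\begin{remark}
    Theorem~\ref{thm:brownian} cannot be extended in ZFC to the Cameron--Martin space, that is, to \( s=1 \).
    In the Mathias model the splitting number is \( \aleph_2 \).
    Hence any \( \aleph_1 \) real sequences converge in \( [-\infty,\infty] \) along a common infinite set of indices.
    So do all their translates by \( \ell^2 \), which therefore form a \( \gamma_\infty \)-null set.
    Thus, in this model, (1) holds for \( \kappa=\aleph_1 \) and (3) fails for \( s=1 \).
\end{remark}

\begin{corollary} \label{cor:independence}
    Among reproducing kernel Banach spaces with a countable determining set, the following hold.
    \begin{enumerate}
        \item Under Martin's axiom, and in the Cohen model, every space of density less than \( \mathfrak c \) has the Driscoll property, and \( \dr=\mathfrak c \).
        \item Under the continuum hypothesis, and in the Mathias model, some space of continuous functions on \( [0,1] \) of density \( \aleph_1 \) lacks the Driscoll property, and \( \dr=\aleph_1 \).
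    \end{enumerate}
    Hence, if ZFC is consistent, it does not decide whether every such space of density \( \aleph_1 \) has the Driscoll property.
\end{corollary}
\begin{proof}
    In both situations of (1), the line is not a union of fewer than \( \mathfrak c \) meager sets.
    This implies \( \nSN=\mathfrak c \) \cite[Chapter~8]{bj}, so Theorem~\ref{thm:main} gives \( \dr=\mathfrak c \).
    In both situations of (2) we have \( \nH=\aleph_1 \), and Theorem~\ref{thm:negative} applies to Wiener measure.
    The resulting space is not separable, by \cite[Theorem~1.1]{ks}.
    The last assertion follows because \( \mathfrak c>\aleph_1 \) in the Cohen model.
\end{proof}

\end{document}
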